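\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{{\sf H}}
\newcommand{\ba}{{\bf a}}
\newcommand{\bb}{{\bf b}}
\newcommand{\be}{{\bf e}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Gm}{\bm{\Gamma}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{On Estimating Autoregressive Fading Coefficients under Unknown Spatial Correlation}
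\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trackers of time-varying channels commonly rely on an autoregressive (AR) model whose coefficients are learned from noisy pilots. With $N_r$ independent antennas, $T$ time slots, $N_r$ proportional to $T$, and known noise variances, an error of order $(N_rT)^{-1/2}$ is known to be achievable. In this paper we let the spatial covariance be unknown and arbitrarily ill-conditioned, subject to a lower bound on the signal-to-noise ratio in every spatial direction. We construct an estimator with error of order $(T\min\{N_r,T\})^{-1/2}$ and exponential tails, uniformly over all poles in the closed unit disc. We prove that this order is optimal. Thus unknown correlation costs only a constant factor up to $T$ antennas, and the worst-case array gain saturates beyond that point. We also allow the noise covariance to be uncertain. For $N_r=O(T)$ we determine the minimax error as a joint function of the dimensions, the signal-to-noise ratio, the noise uncertainty and the confidence level, with no logarithmic gap.
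\end{abstract}

\section{Introduction}

Autoregressive (AR) processes are a standard description of channel aging, since they can approximate Doppler spectra and lead directly to Kalman predictors \cite{Baddour,Kim}. The receiver has to learn their coefficients from noisy measurements, and an antenna array should make this faster. Vinogradova, Fodor and Hammarberg \cite{VFH} quantified the gain for a single-input multiple-output (SIMO) channel following an AR($p$) model. They average noise-compensated Yule--Walker statistics over $N_r$ antennas and $T$ slots, and their Theorem~1 gives
\begin{equation}\label{old}
\PP\left[|\hat a_i-a_i|>\epsilon\right]\le \frac{K''}{\epsilon^2N_rT}
\end{equation}
when $N_r/T$ has a positive limit. The antennas are independent, the noise variances are given, and $K''$ is an unspecified constant that may depend on the channel. In practice, however, antennas are correlated, noise levels are known only approximately, and slow fading places the poles close to the unit circle.

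For a single noisy AR series with fixed parameters, the asymptotic theory is classical \cite{Pagano,Chanda}. The algorithms in \cite{Davila,Frisch,Esfandiari} estimate the noise variance along with the coefficients from an overdetermined Yule--Walker system. Paper \cite{Gibaud} shows that the noisy AR($1$) model with unknown variances loses identifiability at $a_1=0$, and documents poor estimation near this point. Finite-sample bounds for noise-free state observations are developed in \cite{Simchowitz,Gonzalez,Jedra} for one trajectory, and in \cite{Tu,Zhou} for many independent trajectories. The likelihood analysis in \cite{Shekhtman} covers more general models, again with independent trajectories, and measures the error through the Fisher information. Paper \cite{Dalle} derives minimax bounds for noisy vector autoregressions with a stability margin, and finds the same signal-to-noise ratio (SNR) factor as appears below. Guarantees free of condition numbers are known for Kronecker product covariances \cite{Franks}, but the covariance of a correlated channel in noise is a sum of two such products. To our knowledge, the optimal error for correlated antennas has not been determined.

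In this paper, we show that the effective sample size under unknown spatial correlation is $T\min\{N_r,T\}$. In the regime of \cite{VFH} this yields an exponential version of \eqref{old} without spatial independence, with constants that do not depend on the poles or on the spatial covariance. The same estimator accepts an uncertain noise covariance, and we find the exact order of the resulting loss. The estimator combines two familiar criteria: the determinant criterion of multiresponse regression \cite{BoxDraper}, and a weighted form of the noise-compensated equations of \cite{Davila,Frisch}. Our contribution is their uniform finite-sample analysis and the matching lower bounds.

Section~\ref{Sec:Sys} describes the model. Section~\ref{Sec:Est} builds the estimator and states the results. Section~\ref{Sec:App} applies them to channel tracking, Section~\ref{Sec:Ex} gives examples, and Section~\ref{Sec:Con} concludes. All proofs are in the Appendix.

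\section{System Model}\label{Sec:Sys}

\subsection{Spatially correlated AR($p$) model}
For $t=0,\ldots,T-1$, the channel $\bh(t)\in\C^{N_r}$ and the observation $\by(t)$ satisfy
\begin{equation}\label{model}
\bh(t)=\sum_{i=1}^pa_i\bh(t-i)+\bx(t),\qquad \by(t)=\bh(t)+\bw(t).
\end{equation}
The vectors $\bx(t)\sim{\cal CN}(0,\Sg_x)$ and $\bw(t)\sim{\cal CN}(0,\Sg_w)$ are mutually independent. The initial state $\bh(-1),\ldots,\bh(-p)$ is independent of them and otherwise arbitrary, so stationary channels are included. Our only assumption on $\ba=[a_1,\ldots,a_p]^{\sf T}\in\C^p$ is that
\[
A(z)\triangleq1-\sum_{i=1}^pa_iz^i=\prod_{j=1}^p(1-\lambda_jz),\qquad|\lambda_j|\le1 .
\]
In particular, the moduli of the coefficients of $A$ sum to at most $2^p$.

\subsection{Knowledge of the covariance matrices}
The matrices $\Sg_x$ and $\Sg_w$ are unknown. After a normalization of power, the receiver knows numbers $\kappa,w_-,w_+$ such that
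\begin{equation}\label{class}
\Sg_x\succeq\bI,\qquad\Sg_w\preceq\kappa\Sg_x,\qquad w_-\bI\preceq\Sg_w\preceq w_+\bI .
\end{equation}
No upper bound on $\Sg_x$ is imposed. Some lower bound is needed for any gain that grows with $N_r$, since a channel of rank one carries a single trajectory. We consider two scenarios.
\begin{itemize}
\item \emph{Calibrated noise:} $0\le w_-\le w_+=\kappa<\infty$. The middle condition in \eqref{class} then follows from the others.
\item \emph{Uncalibrated noise:} $w_-=0$, $w_+=\infty$ and $1\le\kappa<\infty$. The last condition in \eqref{class} is then void.
\end{itemize}
The noise uncertainty is measured by $\eta\triangleq\min\{1,w_+-w_-\}$. The setting of \cite{VFH} is the stationary case with $\Sg_x=\bI$ and $\eta=0$.

\subsection{Notation and rate function}
The symbols $c$ and $C$ denote positive constants that depend only on $p$ and may change between occurrences. A polynomial $D(z)=\sum_jD_jz^j$ acts on sequences by $(D\by)(t)=\sum_jD_j\by(t-j)$. We write $[\phi]_k$ for the coefficient of $z^k$ in a power series or Fourier series $\phi$. The inner product and the norms on the unit circle, with normalized measure, are $(\cdot,\cdot)$, $|\cdot|_2$ and $|\cdot|_\infty$, and $\bar\phi$ is the complex conjugate of $\phi$ on the circle. To $\bb\in\C^p$ we associate $B(z)=1-\sum_ib_iz^i$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm.

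The errors will be expressed through
\begin{align*}
\Delta(\delta,\eta)&\triangleq\delta+\min\big\{\eta,(\eta\delta)^{1/(2p)}\big\},\\
\Delta_{\ba}(\delta,\eta)&\triangleq\Delta\Big(\delta,\ \min\Big\{\eta,\ \min_{1\le q\le p}\big(\delta^q/|a_q|^{2p}\big)^{1/(2p-q)}\Big\}\Big),
\end{align*}
where a term with $a_q=0$ is infinite. Both functions are nondecreasing in $\delta$ and $\eta$, and change by a bounded factor when these arguments do. Moreover,
\begin{equation}\label{Dprops}
\Delta_{\ba}(\delta,\eta)\le\Delta(\delta,\eta),\qquad\Delta(\delta,0)=\delta,\qquad\Delta_{\ba}(\delta,\eta)\le2\delta/|a_p|^2 .
\end{equation}

\section{Estimation of the AR Coefficients}\label{Sec:Est}

The first half of the window is used to learn a spatial weighting, and the second half is used to fit $\ba$. Three subsections prepare these steps, and the last two give the main result and its converse.

\subsection{Estimation of the spatial weighting}\label{Sec:W}
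Suppose that $T\ge32(p+1)^2$. We keep only the first
\[
N\triangleq\min\big\{N_r,\ \lfloor T/(32(p+1)^2)\rfloor\big\}
\]
antennas, and use the same symbols for the restricted vectors and matrices. Conditions \eqref{class} are preserved.

Near a unit root, the sample covariance of $\by$ is dominated by a few slow components, so we filter in time before inverting it. With $L=\lfloor T/2\rfloor$, let
\[
\widehat\Sg_B\triangleq\frac1{L-p}\sum_{t=p}^{L-1}(B\by)(t)(B\by)(t)^\HH .
\]
Let $B_*$ minimize $\det\widehat\Sg_B$ over $\|\bb\|\le2^p$, and set $\Om\triangleq\widehat\Sg_{B_*}^{-1}$.

\begin{lemma}\label{L:white}
Let $\Sg=\Sg_x+\Sg_w$. With probability at least $1-Ce^{-cT}$, the matrix $\Om$ exists and
\[
\Om\preceq C\Sg^{-1},\qquad\tr(\Om\Sg)\ge2^{-2p-1}N .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{P:white}.
\end{proof}

\subsection{Sample covariances without a stability margin}
In this subsection and the next, a \emph{record} is a realization of \eqref{model} with $N$ antennas, $T'+3p$ slots ($T'\ge1$), a deterministic initial state, and any covariances $\Sg_x\ne0$ and $\Sg_w$. Here $N$ is arbitrary and \eqref{class} is not required. Put $s_x=\tr\Sg_x/N$ and $s_w=\tr\Sg_w/N$. For vector sequences, define
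\begin{equation}\label{ip}
\ip{\bm\xi}{\bm\zeta}\triangleq\frac1{NT'}\sum_{t=3p}^{T'+3p-1}\bm\zeta(t)^\HH\bm\xi(t),\qquad\|\bm\xi\|^2\triangleq\ip{\bm\xi}{\bm\xi}.
\end{equation}
The sample energy $\|D\bh\|^2$ need not concentrate. The next lemma therefore bounds the fluctuations in terms of this random energy. Unlike the usual self-normalized bounds, as used in \cite{Simchowitz}, it has no log-determinant term.

\begin{lemma}\label{L:self}
For a record and $\ell\ge1$, let $N_e=\tr\Sg_x/\|\Sg_x\|$ and $\varepsilon_e=\sqrt{\ell/(N_eT')}$. If $\varepsilon_e\le c$, then with probability at least $1-Ce^{-\ell}$, for all $D$ of degree at most $3p$ and all $0\le i\le2p$,
\begin{align}
\|D\bh\|^2&\ge4^{-p-1}s_x|D|_2^2,\label{selfa}\\
\big|\ip{D\bh}{z^i\bx}-s_x[D/A]_i\big|&\le C\varepsilon_e\sqrt{s_x}\,\|D\bh\| .\label{selfb}
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{P:self}.
\end{proof}

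\subsection{Noise-compensated fit}
The inputs of the fit are a record, a number $s_0>0$ and a closed interval ${\cal I}\subset[0,\infty)$. Let $\widehat\bG=[\ip{z^k\by}{z^j\by}]_{j,k=0}^{3p}$, and let $\widehat\bG_-$ be its block with indices $1,\ldots,3p$. Let ${\bf r}(\bb,v)$ consist of the entries $1,\ldots,3p$ of $(\widehat\bG-v\bI)[1,-\bb^{\sf T},0,\ldots,0]^{\sf T}$. We define
\begin{equation}\label{fit}
(\hat\ba,\hat v)\in\arg\min\Big\{\|\widehat\bG_-^{-1/2}{\bf r}(\bb,v)\|:\ \|\bb\|\le2^p,\ v\in{\cal I},\ v\le\lambda_{\min}(\widehat\bG)-4^{-p-2}s_0\Big\}.
\end{equation}
For each $v$ this is a least-squares problem on a ball, so only a scalar search remains. Whenever a step of the construction is undefined, for example when the feasible set is empty, we set $\hat\ba=0$.

The value $\hat v$ can be far from $s_w$, because a nearly white channel resembles noise. The following deterministic lemma limits the effect on $\hat\ba$. In its application, $\tau$ is the relative error $(s_w-\hat v)/s_x$.

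\begin{lemma}\label{L:alg}
Let $\|\ba\|,\|\bb\|\le2^p$, $\tau\in\mathbb R$, $\omega>0$ and $0<d\le c$. Suppose that
\begin{equation}\label{rel}
\big|[B/A]_i+\tau[B\bar A]_i-\omega1_{\{i=0\}}\big|\le d\min\Big\{1,\frac{\omega}{1+|\tau|}\Big\},\qquad0\le i\le2p .
\end{equation}
Then, with $\theta=|\tau|/(1+|\tau|)$, we have $\|\bb-\ba\|\le C\Delta_{\ba}(d,\theta)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{P:alg}.
\end{proof}

\begin{lemma}\label{L:fit}
Consider a record with $\|\Sg_x+\Sg_w\|\le\Lambda(s_x+s_w)$, $s_x\ge s_0$ and $s_w\in{\cal I}$. For every $\ell\ge1$, with probability at least $1-e^{-\ell}$, the solution of \eqref{fit} satisfies
\[
\|\hat\ba-\ba\|\le C_\Lambda\,\Delta_{\ba}\Big(\frac{s_x+s_w}{s_0}\sqrt{\frac{\ell}{NT'}},\ \min\Big\{1,\frac{|{\cal I}|}{s_x}\Big\}\Big),
\]
where $|{\cal I}|$ is the length of ${\cal I}$ and $C_\Lambda$ depends only on $p$ and $\Lambda$.
\end{lemma}
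\begin{proof}
See Appendix~\ref{P:fit}.
\end{proof}

In the model of \cite{VFH} we have $\Lambda=1$, and no weighting is needed. Conditionally on the initial state, Lemma~\ref{L:fit} with $s_0=s_x$ and ${\cal I}=\{s_w\}$ already gives sub-Gaussian tails at the scale $(N_r(T-3p))^{-1/2}$, for every $N_r\ge1$ and $T>3p$.

\subsection{Estimation of $\ba$: main result}
Our estimator is \eqref{fit} applied to the weighted observations $\Om^{1/2}\by(L),\ldots,\Om^{1/2}\by(T-1)$ of the $N$ antennas of Section~\ref{Sec:W}, with
\[
s_0=\frac{2^{-2p-1}}{1+\kappa},\qquad{\cal I}=\frac{\tr\Om}{N}\,[w_-,w_+].
\]
For uncalibrated noise, ${\cal I}=[0,\infty)$. The estimator does not depend on the confidence level.

\begin{theorem}\label{T:up}
There are $c_0,C>0$, depending only on $p$, with the following property. For every channel satisfying \eqref{model} and \eqref{class}, every $N_r\ge1$ and every $1\le\ell\le c_0T$, put
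\begin{equation}\label{delta}
n\triangleq T\min\{N_r,T\},\qquad\delta\triangleq(1+\kappa)\sqrt{\ell/n}.
\end{equation}
Then, with probability at least $1-e^{-\ell}$,
\[
\|\hat\ba-\ba\|\le C\Delta_{\ba}(\delta,\eta)\le C\Big(\delta+\min\big\{\eta,(\eta\delta)^{1/(2p)}\big\}\Big).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{P:up}.
\end{proof}

When the noise variance is known, \eqref{Dprops} and a suitable choice of $\ell$ give, for all $\epsilon>0$,
\begin{equation}\label{tail}
\PP\left[\|\hat\ba-\ba\|>\epsilon\right]\le\exp\Big(1-c\min\Big\{\frac{n\epsilon^2}{(1+\kappa)^2},\ T\Big\}\Big).
\end{equation}
The error never exceeds $2^{p+1}$, and $e^{-cT}\le C/n$. Hence the probability in \eqref{tail} is at most $C(1+\kappa)^2/(\epsilon^2n)$. In the regime of \cite{VFH}, $n$ has the order of $N_rT$, so our estimator satisfies \eqref{old} with one constant for all poles and all $\Sg_x\succeq\bI$.

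For any $\eta$, inequality \eqref{tail} holds with $\epsilon^2$ replaced by $|a_p|^4\epsilon^2$. A channel of exact order $p$ is therefore learned at the same rate without calibration. Finally, taking $\ell=2\log T$ and using the Borel--Cantelli lemma gives $\hat\ba\to\ba$ almost surely as $T\to\infty$. This holds for fixed $\kappa$, every $\ba$, and any behavior of $N_r$.

\subsection{Optimality}
To show that the estimator also adapts to the strength of the temporal correlation, we state the converse on the subclasses $|a_1|\ge\alpha$. The full class corresponds to $\alpha=0$. On such a subclass, Theorem~\ref{T:up} bounds the error by $C\varrho_\alpha$, where
\[
\varrho_\alpha\triangleq\min\{1,\Delta(\delta,\eta_\alpha)\},\qquad\eta_\alpha\triangleq\min\big\{\eta,(\delta/\alpha^{2p})^{1/(2p-1)}\big\}.
\]
Call a level $\epsilon$ \emph{unattainable} if, for every estimator $\tilde\ba$ based on all $N_r$ antennas, some stationary channel with real coefficients, $|a_1|\ge\alpha$ and \eqref{class} has $\PP[|\tilde a_1-a_1|\ge\epsilon]>e^{-\ell}$.

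\begin{theorem}\label{T:low}
There is $c>0$, depending only on $p$, such that the following holds for $\ell\ge3$ and $0\le\alpha\le c$.
\begin{enumerate}
\item If $N_r\le T$, or if the noise is uncalibrated, then $c\varrho_\alpha$ is unattainable.
\item If $N_r>T$ and the noise is calibrated, then $c\min\{1,\sqrt\ell/T\}$ is unattainable. So is $c\varrho_\alpha$ computed with $N_rT$ in place of $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{P:low}.
\end{proof}

For $3\le\ell\le c_0T$, the two theorems thus match in all the parameters $N_r,T,\kappa,\eta,\alpha,\ell$ when $N_r=O(T)$, and for every $N_r$ when the noise is uncalibrated. For a known noise variance and fixed $\kappa$, they match for every $N_r$ as well. Even without noise, no array size brings the worst-case error below the order $1/T$.

\section{Application to Channel Tracking}\label{Sec:App}
Suppose that a single-antenna terminal sends known pilots $s(t)$ of modulus one, so that the base station receives $\bh(t)s(t)+\bw(t)$. Multiplication by $s(t)^*$ preserves the law of the noise and restores \eqref{model}. A tracker of the type used in \cite{VFH} forms $\sum_i\hat a_i\hat\bh(t-i)$ from earlier channel estimates. By the Cauchy--Schwarz inequality, on the event of Theorem~\ref{T:up},
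\[
\Big\|\sum_{i=1}^p(\hat a_i-a_i)\hat\bh(t-i)\Big\|^2\le C\Delta_{\ba}(\delta,\eta)^2\sum_{i=1}^p\|\hat\bh(t-i)\|^2
\]
for all $t$ and all inputs $\hat\bh$. This bounds the one-step difference from a tracker that is given $\ba$.

The theorems also tell us how well the noise must be calibrated. Let $N_r=O(T)$ and $\delta\le1$. The optimal worst-case coefficient error has the order
\[
\delta\ \text{ if }\eta\le\delta,\qquad\eta\ \text{ if }\delta\le\eta\le\delta^{1/(2p-1)},\qquad(\eta\delta)^{1/(2p)}\ \text{ if }\eta\ge\delta^{1/(2p-1)} .
\]
The known-variance accuracy is retained for all channels exactly when $\eta=O(\delta)$.

\section{Examples}\label{Sec:Ex}
These examples are analytical, and no simulations are reported. We take $p=2$ and $N_r=T$, with $\kappa$ and $\ell$ fixed.

\subsection{A dominant spatial mode}
Consider a fixed stable $\ba$, a known noise variance and $\Sg_x=\diag(\mu,1,\ldots,1)$. As $\mu\to\infty$, the estimates of \cite{VFH} tend to the Yule--Walker estimates from the noise-free first antenna, whose error has order $T^{-1/2}$. The array gain is lost. Theorem~\ref{T:up} gives order $T^{-1}$ for every $\mu\ge1$, and also after any unknown unitary rotation of $\Sg_x$.

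\subsection{Uncalibrated noise}
For the Jakes-type coefficients $\ba=[1.8,-0.9]^{\sf T}$ used in \cite{VFH}, the error is still $O(T^{-1})$ by \eqref{Dprops}. If we know only that $|a_1|\ge\alpha$ for a small fixed $\alpha>0$, the optimal order is $T^{-1/3}$. Over all channels it is $T^{-1/4}$. The same estimator attains all three bounds.

\section{Conclusions}\label{Sec:Con}
We studied AR coefficient estimation for a SIMO channel whose spatial covariance is unknown. The effective sample size is $T\min\{N_r,T\}$, no stability margin is needed, and the effect of noise uncertainty is described by $\Delta$. The constants, including the fraction of antennas retained, were not optimized and grow with $p$. For calibrated noise with $N_r\gg T$, the sharp dependence on $\kappa$ and $\eta$ remains open.

\section{Appendix}

\subsection{Gaussian inequalities}
Let $\bm\xi,\bm\zeta$ be centered, jointly circular Gaussian vectors with covariances $\Gm_\xi,\Gm_\zeta$, and let $\bm\mu$ be deterministic. For $\ell\ge1$, with probability at least $1-Ce^{-\ell}$ and with absolute constants,
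\begin{align}
|\bm\zeta^\HH\bm\xi-\E\bm\zeta^\HH\bm\xi|&\le C\|\Gm_\xi\|^{1/2}\big(\sqrt{\ell\tr\Gm_\zeta}+\ell\|\Gm_\zeta\|^{1/2}\big),\label{G1}\\
|\bm\mu^\HH\bm\xi|&\le\sqrt{\ell\|\Gm_\xi\|}\,\|\bm\mu\| .\label{G2}
\end{align}
The second bound is a scalar Gaussian tail. For the first, $\bm\zeta^\HH\bm\xi$ is a quadratic form in a standard Gaussian vector, whose matrix ${\bf Q}$ satisfies $\|{\bf Q}\|_F^2\le\|\Gm_\xi\|\tr\Gm_\zeta$ and $\|{\bf Q}\|^2\le\|\Gm_\xi\|\|\Gm_\zeta\|$. The Hanson--Wright inequality \cite{RV} bounds its deviation by $C(\sqrt\ell\|{\bf Q}\|_F+\ell\|{\bf Q}\|)$.

We often use these bounds for linear families of dimension at most $3p+1$. Applying them to orthonormal bases and extending by linearity makes them simultaneous over the families, at the cost of constants depending on $p$. A failure probability $Ce^{-\ell}$ is reduced to $e^{-\ell}$ by multiplying $\ell$ by a constant. In a record, we identify a sequence with the vector of its values on the window of \eqref{ip}, divided by $\sqrt{NT'}$. Then \eqref{ip} is the Euclidean inner product.

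\subsection{Proof of Lemma~\ref{L:white}}\label{P:white}
Replacing $\by$ by $\Sg^{-1/2}\by$ changes neither the minimizers $B_*$ nor the claim, so assume $\Sg=\bI$. Let $\be=A\by$, which equals $\bx+A\bw$ for $t\ge p$.

The vector $\bm\xi(t)$ that stacks $\be(t),\ldots,\be(t-p)$ has covariance $\bI\otimes\Sg_x+\Gm\otimes\Sg_w$, where $\Gm$ is the Gram matrix of $A,zA,\ldots,z^pA$. The first $p+1$ coefficients of $1/A$ are bounded by $C$, so $|D|_2\le C|AD|_2$ when $\deg D\le p$. Hence $\Gm\succeq c\bI$, and the covariance of $\bm\xi(t)$ is at least $c\bI$.

The vectors $\bm\xi(t_k)$ with $t_k=k(2p+1)-1$, $1\le k\le m\triangleq\lfloor L/(2p+1)\rfloor$, are independent. Their dimension is $r=(p+1)N$, and $m\ge8r$ by the choice of $N$. A real standard Gaussian $m\times2r$ matrix has smallest singular value at least $\sqrt m-\sqrt{2r}-u$ with probability at least $1-e^{-u^2/2}$ \cite{DS}. We apply this, with $u=\sqrt m/4$, to the real and imaginary parts of the standardized vectors. With probability at least $1-e^{-m/32}$,
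\[
\sum_{k=1}^m\bm\xi(t_k)\bm\xi(t_k)^\HH\succeq cm\bI .
\]
Scalar filters commute, so $A(B\by)=B\be$. For every $B$ and every $\bv\in\C^N$, Young's inequality and $|B|_2\ge1$ now give
\[
\sum_{t=p}^{L-1}|\bv^\HH(B\by)(t)|^2\ge4^{-p}\sum_{t=2p}^{L-1}|\bv^\HH(B\be)(t)|^2\ge cm\|\bv\|^2 .
\]
Thus $\widehat\Sg_B\succeq c\bI$ for all $B$ simultaneously, which proves the first claim.

The process $\be$ has spectral density $\Sg_x+|A|^2\Sg_w\preceq4^p\bI$. Therefore $\tr\widehat\Sg_A$ is the squared norm of a Gaussian vector whose covariance has trace at most $4^pN$ and norm at most $4^p/(L-p)$. By \eqref{G1} with $\ell=cT$, we have $\tr\widehat\Sg_A\le2\cdot4^pN$ with probability at least $1-Ce^{-cT}$. The definition of $B_*$ and two uses of the arithmetic-geometric mean inequality yield
\[
\frac{\tr\Om}N\ge(\det\widehat\Sg_{B_*})^{-1/N}\ge(\det\widehat\Sg_A)^{-1/N}\ge\frac N{\tr\widehat\Sg_A}\ge2^{-2p-1}.
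\]

\subsection{Proof of Lemma~\ref{L:self}}\label{P:self}
By scaling, assume $s_x=1$, and put $n_e=N_eT'$. The covariance of $z^i\bx$ has trace $1$ and norm $1/n_e$. Let $k_0$ be a large constant depending only on $p$.

\emph{A common step.} Suppose that $\sigma_D$ is a Hilbert norm on the polynomials of degree at most $3p$. Suppose also that $\bg_D$ is linear in $D$, centered and jointly circular Gaussian with $\bx$, and that its covariance $\Gm_D$ satisfies
\begin{equation}\label{cond}
\tfrac34\sigma_D^2\le\tr\Gm_D\le\sigma_D^2,\qquad\|\Gm_D\|\le\sigma_D^2/(k_0\ell).
\end{equation}
Apply \eqref{G1} to a $\sigma$-orthonormal basis. Each entry of the sample Gram matrix is within $C/\sqrt{k_0}$ of its mean. For $k_0$ large enough we obtain, for all $D$ and $i$,
\begin{equation}\label{common}
\|\bg_D\|^2\ge\sigma_D^2/2,\qquad|\ip{\bg_D}{z^i\bx}-\E\ip{\bg_D}{z^i\bx}|\le C\varepsilon_e\sigma_D .
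\end{equation}

\emph{Case 1: $N_e\ge k_0\ell$.} Write $D\bh=\bm\mu_D+\bg_D$ with $\bm\mu_D=\E[D\bh]$, and let $\sigma_D^2=\tr\Gm_D$. The matrix $\Gm_D$ is the Kronecker product of a positive semidefinite matrix with $\Sg_x$. Hence $\|\Gm_D\|\le\sigma_D^2/N_e$, and \eqref{cond} holds.

The centered part of $\bh$ is obtained from $\bx$ by inverting the lower triangular Toeplitz matrix of $A$, whose norm is at most $2^p$. Its covariance is thus at least $4^{-p}\bI\otimes\Sg_x$, so $\sigma_D^2\ge4^{-p}|D|_2^2$. The same representation gives $\E\ip{\bg_D}{z^i\bx}=[D/A]_i$.

By \eqref{G2}, for $k_0$ large,
\[
|\ip{\bm\mu_D}{\bg_D}|\le\|\bm\mu_D\|\sigma_D/4,\qquad|\ip{\bm\mu_D}{z^i\bx}|\le C\varepsilon_e\|\bm\mu_D\| .
\]
Together with \eqref{common}, this gives $\|D\bh\|^2\ge(\|\bm\mu_D\|^2+\sigma_D^2)/4$, and then \eqref{selfa} and \eqref{selfb}.

\emph{Case 2: $N_e<k_0\ell$.} Now $1/T'<k_0\varepsilon_e^2$. We compare $\bh$ with a slightly damped process. Put
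\[
\gamma=8p(3p+1)k_0\varepsilon_e^2,\qquad A_\gamma(z)=A((1-\gamma)z),\qquad\phi_D=D/A_\gamma,\qquad\sigma_D=|\phi_D|_2 .
\]
Since $\varepsilon_e\le c$, we may assume $\gamma\le1/(4p)$. As $|A_\gamma|_\infty\le2^p$, we again have $\sigma_D^2\ge4^{-p}|D|_2^2$.

Write $A_\gamma=\prod_{j=0}^{3p}(1-\nu_jz)$, padding with zeros, so that $|\nu_j|\le1-\gamma$. The space of all $\phi_D$ has the Takenaka--Malmquist orthonormal basis \cite{Ninness}
\[
\frac{\sqrt{1-|\nu_k|^2}}{1-\nu_kz}\prod_{j<k}\frac{z-\bar\nu_j}{1-\nu_jz},\qquad0\le k\le3p .
\]
Each of these functions has squared modulus at most $2/\gamma$ on the circle. Consequently,
\begin{equation}\label{sup}
|\phi_D|_\infty^2\le\frac{2(3p+1)}\gamma\sigma_D^2=\frac{\sigma_D^2}{4pk_0\varepsilon_e^2}.
\end{equation}

Let $\bS$ be the $T'\times T'$ lower shift matrix and $\bF=A_\gamma(\bS)^{-1}A(\bS)$. Such matrices act on the time index. For $|\zeta|\le1$ we have $(1-\gamma)|1-\zeta|\le|1-(1-\gamma)\zeta|$. Hence
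\[
\|\bF\|\le|A/A_\gamma|_\infty\le(1-\gamma)^{-p}\le\sqrt2 .
\]
The $j$th factor of $A/A_\gamma$ differs from $1$ by $\gamma\lambda_jz/(1-(1-\gamma)\lambda_jz)$, whose squared $L^2$ norm is at most $\gamma$. Telescoping the product gives
\[
\|\bI-\bF\|_F^2\le T'|1-A/A_\gamma|_2^2\le2p^2\gamma T' .
\]

Extend $\bx$ to negative times by auxiliary independent copies, so that $\phi_D\bx$ is stationary. Outside the first $p$ slots of the window, both $A_\gamma(\bS)(\phi_D\bx)$ and $A(\bS)(D\bh)$ equal $D\bx$. Let $\bPi$ be the orthogonal projection whose kernel is spanned by the first $\min\{p,T'\}$ columns of $A_\gamma(\bS)^{-1}$. Then
\begin{equation}\label{ident}
\bg_D\triangleq\bPi(\phi_D\bx)=\bPi\bF(D\bh).
\end{equation}
The Toeplitz matrix with symbol $|\phi_D|^2$ has diagonal $\sigma_D^2$ and norm at most $|\phi_D|_\infty^2$. Therefore
\[
\sigma_D^2-p|\phi_D|_\infty^2/T'\le\tr\Gm_D\le\sigma_D^2,\qquad\|\Gm_D\|\le|\phi_D|_\infty^2/n_e .
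\]
By \eqref{sup} and $1/T'<k_0\varepsilon_e^2$, condition \eqref{cond} holds. From \eqref{common} and \eqref{ident} we get $\|D\bh\|^2\ge\sigma_D^2/4$, which proves \eqref{selfa}.

For \eqref{selfb}, put $\bm\Xi=\bI-\bPi\bF$, so that
\[
\ip{D\bh}{z^i\bx}=\ip{\bg_D}{z^i\bx}+\ip{D\bh}{\bm\Xi^\HH z^i\bx}.
\]
We have $\|\bm\Xi\|\le3$ and $\|\bm\Xi\|_F^2/T'\le p/T'+2p^2\gamma\le C\varepsilon_e^2$. Thus \eqref{G1} gives $\|\bm\Xi^\HH z^i\bx\|\le C\varepsilon_e$, which controls the last term.

Next, $\E\ip{\bg_D}{z^i\bx}=\tr(\bPi{\bf K})/T'$, where ${\bf K}$ is the Toeplitz matrix with symbol $z^{-i}\phi_D$. This differs from $\tr{\bf K}/T'=[\phi_D]_i$ by at most $p|\phi_D|_\infty/T'\le C\varepsilon_e\sigma_D$. Finally, $[1/A_\gamma]_k=(1-\gamma)^k[1/A]_k$ implies $|[\phi_D]_i-[D/A]_i|\le C\gamma|D|_2$. These bounds, \eqref{common} and $2^{-p}|D|_2\le\sigma_D\le2\|D\bh\|$ prove \eqref{selfb}.

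\subsection{Proof of Lemma~\ref{L:alg}}\label{P:alg}
Let $\varepsilon_1$ be the right side of \eqref{rel}, and define
\[
M(z)=1-\tau\sum_{i=1}^p[B\bar A]_iz^i,\qquad R=AM-B .
\]
Since $[B\bar A]_i=0$ for $i>p$, the coefficients of $M$ and $B/A$ agree within $\varepsilon_1$ up to order $2p$. Hence $|M|_2\le C$. As $R=A(M-B/A)$ has degree at most $2p$, also $|R|_2\le C\varepsilon_1$. It follows that
\begin{equation}\label{BA}
\|\bb-\ba\|\le C(d+|M-1|_2),\qquad|M-1|_2\le C\min\{1,|\tau|\}\le C\theta .
\end{equation}

By construction, $M+\tau B\bar A$ contains no positive powers of $z$. It therefore equals $\bar H$ on the circle, for a polynomial $H$ of degree at most $p$. The case $i=0$ of \eqref{rel} gives $|H_0|\ge\omega/2$, and clearly $|H_0|\le C(1+|\tau|)$. Substituting $B=AM-R$ and multiplying by $\bar M$, we obtain
\[
\overline{MH}=|M|^2(1+\tau|A|^2)-\tau R\,\overline{AM}.
\]
The first term on the right is real. So the imaginary part of $MH$ is at most $C|\tau|\varepsilon_1\le C\theta d|H_0|$ in modulus on the circle. Because $MH$ is a polynomial, $|[MH]_k|=2|[\operatorname{Im}(MH)]_k|$ for $k\ge1$. Thus
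\[
M\cdot\frac H{H_0}=1+\sum_{k=1}^{2p}c_kz^k=\prod_{j=1}^{2p}(1-\zeta_jz),\qquad\sum_k|c_k|\le C\theta d<1 .
\]
Each $\zeta_j$ solves $\zeta^{2p}=-\sum_kc_k\zeta^{2p-k}$. This forces first $|\zeta_j|<1$, and then $|\zeta_j|\le C\rho$ with $\rho=(\theta d)^{1/(2p)}$. Both $M$ and $H/H_0$ are products of some of these linear factors, so
\begin{equation}\label{roots}
|M_k|\le C\rho^k,\qquad|H_k|\le C(1+|\tau|)\rho^k,\qquad1\le k\le p .
\end{equation}
With \eqref{BA}, this proves $\|\bb-\ba\|\le C\Delta(d,\theta)$.

For $1\le q\le p$, the definition of $H$ gives $H_q=\tau\sum_{j=0}^{p-q}\bar B_jA_{q+j}$. This system is triangular, with unit diagonal and bounded entries. Back substitution and \eqref{roots} yield $|\tau||a_q|\le C(1+|\tau|)\rho^q$, that is, $\theta|a_q|\le C(\theta d)^{q/(2p)}$. Hence $\theta\le C(d^q/|a_q|^{2p})^{1/(2p-q)}$ for every $q$, and $\Delta(d,\theta)\le C\Delta_{\ba}(d,\theta)$.

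\subsection{Proof of Lemma~\ref{L:fit}}\label{P:fit}
Here the constants may also depend on $\Lambda$. Rescale the data, $s_0$ and ${\cal I}$ so that $s_x+s_w=1$. Put $\varepsilon=\sqrt{\ell/(NT')}$, $d=\varepsilon/s_0$ and $\lambda_0=4^{-p-2}$. Since $\|\hat\ba-\ba\|\le2^{p+1}$, we may assume that $d$ is smaller than a constant of our choice. Unless stated otherwise, $D$ and $E$ are polynomials of degree at most $3p$. Define
\[
K_v(D,E)=\ip{D\by}{E\by}-v(D,E),\qquad K=K_{s_w}.
\]
By the Cauchy--Schwarz inequality, the objective in \eqref{fit} equals
\[
J(\bb,v)=\sup_{D\ne0,\ D(0)=0}|K_v(B,D)|/\|D\by\| .
\]

\emph{Step 1: the true parameters.} We have $N_e\ge Ns_x/\Lambda$. Hence $\varepsilon_e\sqrt{s_x}\le C\varepsilon$ and $\varepsilon_e\le Cd$, and Lemma~\ref{L:self} applies. The covariances of the shifts of $\bx$ and $\bw$ have trace at most $1$ and norm at most $\Lambda/(NT')$. We use \eqref{G1} for these shifts, and \eqref{G2} conditionally on $\bh$ for the cross terms. With probability at least $1-Ce^{-\ell}$, we obtain $\|z^i\bx\|^2\le2s_x$ for $0\le i\le2p$ and
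\begin{equation}\label{noise}
|K(D,E)-\ip{D\bh}{E\bh}|\le C\varepsilon\big(|D|_2|E|_2+|D|_2\|E\bh\|+|E|_2\|D\bh\|\big).
\end{equation}
The rest of the proof takes place on the intersection of these events.

For $D=E$, \eqref{selfa} bounds the right side of \eqref{noise} by $Cd\|D\bh\|^2\le\|D\bh\|^2/2$. Since $z^iA\bh=z^i\bx$, it follows that
\begin{equation}\label{Kb}
K(D,D)\ge\tfrac12\|D\bh\|^2\ge\lambda_0s_x|D|_2^2,\qquad K(z^iA,z^iA)\le3s_x .
\end{equation}
In particular, $\|D\by\|^2\ge c(\|D\bh\|^2+|D|_2^2)$ and $\|z^iA\by\|\le C$. Taking $E=z^iA$ in \eqref{noise} and using \eqref{selfb}, we get
\begin{equation}\label{key}
|K(D,z^iA)-s_x[D/A]_i|\le C\varepsilon\|D\by\|,\qquad0\le i\le2p .
\end{equation}
By \eqref{Kb}, the pair $(\ba,s_w)$ is feasible in \eqref{fit}. By \eqref{key} with $i=0$, we have $J(\ba,s_w)\le C\varepsilon$.

\emph{Step 2: the minimizer.} Write $(\bb,v)=(\hat\ba,\hat v)$. Then
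\begin{equation}\label{opt}
|K_v(B,D)|\le C\varepsilon\|D\by\|\quad\text{whenever }D(0)=0 .
\end{equation}
Also $0\le v\le\lambda_{\min}(\widehat\bG)\le\|A\by\|^2\le C$. With $D=B-A$, inequality \eqref{opt} gives
\[
\|B\by\|^2\le\|B\by\|\|A\by\|+C+C\varepsilon(\|B\by\|+\|A\by\|),
\]
so $\|B\by\|\le C$.

Let $s'=K_v(B,B)$ and $u=s_w-v$. We use \eqref{opt} with $D=z^iA$ for $i\ge1$, and with $D=B-A$ for $i=0$. This shows that $|K_v(B,z^iA)-s'1_{\{i=0\}}|\le C\varepsilon$. On the other hand, $K_v(B,z^iA)=K(B,z^iA)+u[B\bar A]_i$. By \eqref{key}, the left side of \eqref{rel} with $\tau=u/s_x$ and $\omega=s'/s_x$ is therefore at most $C\varepsilon/s_x$.

\emph{Step 3: the size of $s'$.} We claim that $s'\ge cs_0(1+|\tau|)$. If $u\ge0$, then \eqref{Kb} and $|B|_2\ge1$ give $s'\ge\lambda_0s_x+u\ge\lambda_0s_0(1+\tau)$. If $u<0$, feasibility gives $s'\ge\lambda_0s_0$ and $0\le K_v(A,A)\le3s_x+u$, so that $|\tau|\le3$. This proves the claim.

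Since $\varepsilon=ds_0$ and $s_0\le s_x$, we conclude that
\[
\varepsilon/s_x\le Cd\min\{1,\omega/(1+|\tau|)\}.
\]
Lemma~\ref{L:alg} thus applies with $Cd$ in place of $d$. The result follows because $\theta\le\min\{1,|{\cal I}|/s_x\}$.

\subsection{Proof of Theorem~\ref{T:up}}\label{P:up}
Choose $c_0$ so small that $1\le\ell\le c_0T$ implies $T\ge32(p+1)^2$ and that Lemma~\ref{L:white} fails with probability at most $e^{-\ell}/2$. With $T'=T-L-3p$, we then have $NT'\ge cn$.

Condition on the initial state and on $\bx(t),\bw(t)$ for $t<L$, in the event of Lemma~\ref{L:white}. The matrix $\Om$ and the state at time $L$ are now fixed. The weighted second half is a record with the same $\ba$ and with covariances $\Om^{1/2}\Sg_x\Om^{1/2}$ and $\Om^{1/2}\Sg_w\Om^{1/2}$. For this record, Lemma~\ref{L:white} gives
\[
\|\Om^{1/2}\Sg\Om^{1/2}\|\le C,\qquad2^{-2p-1}\le s_x+s_w\le C,
\]
so $\Lambda$ can be taken to depend only on $p$.

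The three conditions in \eqref{class} give, in order, $s_x\ge\tr\Om/N$, then $s_x\ge(s_x+s_w)/(1+\kappa)\ge s_0$, and $s_w\in{\cal I}$. In particular, $\min\{1,|{\cal I}|/s_x\}\le\eta$ and $(s_x+s_w)/s_0\le C(1+\kappa)$. Lemma~\ref{L:fit} with $2\ell$ in place of $\ell$ completes the proof.

\subsection{Proof of Theorem~\ref{T:low}}\label{P:low}
Every test between two laws with Kullback--Leibler divergence ${\rm KL}$ errs with probability at least $e^{-{\rm KL}}/4$ under one of them \cite[Theorem~2.2]{Tsybakov}. If ${\rm KL}\le\ell/2$ and $\ell\ge3$, this probability is strictly larger than $e^{-\ell}$. Two such hypotheses, with values of $a_1$ at distance at least $2\epsilon$, make $\epsilon$ unattainable.

\emph{Step 1: divergence bounds.} Let $f_0,f_1$ be positive even spectral densities with $T\times T$ Toeplitz matrices $\bR_0,\bR_1$. Suppose that $|f_0-f_1|\le\vartheta\min\{f_0,f_1\}$ with $\vartheta\le1/2$. The eigenvalues $\lambda$ of $\bR_1^{-1}\bR_0$ and of $\bR_1\bR_0^{-1}$ lie in $[1-\vartheta,1+\vartheta]$, where $\lambda-1-\log\lambda\le\vartheta^2$. Hence the divergence between the laws ${\cal CN}(0,\bR_j)$ is at most $T\vartheta^2$, and the same holds for the laws ${\cal CN}(0,\bR_j^{-1})$. For $N_r$ independent antennas this gives
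\begin{equation}\label{KL1}
{\rm KL}\le N_rT\vartheta^2 .
\end{equation}

We now randomize the spatial covariance. Let $\bG,\bZ,\bG',\bZ'$ be independent standard complex Gaussian matrices of sizes $N_r\times N_r$, $N_r\times T$, $T\times T$ and $N_r\times T$. Then $\bG^{-1}\bZ$ and $\bZ'\bG'^{-1}$ have the same law, which is the duality of the matrix $t$ distribution \cite{Dickey}. Indeed, the kernel of $[\bG,\ -\bZ]$ and the column space of $[\bZ'^{\sf T},\ \bG'^{\sf T}]^{\sf T}$ are both uniformly distributed $T$-dimensional subspaces of $\C^{N_r+T}$, and they are the graphs of these two matrices.

For $\mu>0$, take the random spatial covariance $\Sg_*=\mu^2(\bG^\HH\bG)^{-1}$. An array with spatial covariance $\Sg_*$ and temporal spectrum $f_j$ can be written as
\[
\mu\bG^{-1}\bZ\bR_j^{1/2}\ \overset{\rm law}{=}\ \mu\bZ'(\bR_j^{-1/2}\bG')^{-1}.
\]
The right side depends on $j$ only through $T$ independent ${\cal CN}(0,\bR_j^{-1})$ vectors. By data processing, the two mixtures satisfy
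\begin{equation}\label{KL2}
{\rm KL}\le T^2\vartheta^2
\end{equation}
for all $N_r$ and $\mu$. Moreover, $\PP[\Sg_*\succeq\bI]\to1$ as $\mu\to\infty$. For $\mu$ large, an average error probability of at least $e^{-\ell/2}/4$ therefore implies an error probability above $e^{-\ell}$ for some fixed $\Sg_*\succeq\bI$.

Below we construct pairs $f_j=\sigma_j^2/|A^{(j)}|^2+v_j$ with $\sigma_j^2\ge1$ and $\kappa-\eta\le v_j\le\kappa$. We realize them with $\Sg_x=\sigma_j^2\Sg_*$ and $\Sg_w=v_j\Sg_*$. If the noise is uncalibrated and $N_r>T$, we use the random $\Sg_*$ and \eqref{KL2}. Otherwise we use $\Sg_*=\bI$ and \eqref{KL1}. Conditions \eqref{class} hold in both cases. For part~1, and for the second claim of part~2 with $n$ replaced by $N_rT$, it thus suffices to have
\begin{equation}\label{suff}
\vartheta\le\tfrac12\min\{1,\delta/(1+\kappa)\}.
\end{equation}

\emph{Step 2: the term $\delta$ and saturation.} Take AR($1$) channels with coefficients $1/4$ and $1/4+\rho$, where $\rho\le1/4$, and with $\sigma_j^2=1$ and $v_j=\kappa$. We may take $\vartheta=C\rho/(1+\kappa)$, so \eqref{suff} holds for $\rho=c\min\{1,\delta\}$. Hence $c\min\{1,\delta\}$ is unattainable.

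For the first claim of part~2, apply \eqref{KL2} to the noise-free spectra $|A^{(j)}|^{-2}$ of the same pair, with $\rho=c\min\{1,\sqrt\ell/T\}$. Adding independent noise of covariance $w_+\bI$ cannot increase the divergence, and the claim follows.

\emph{Step 3: the noise uncertainty term.} Assume $\eta>0$. We use the Butterworth polynomial of filter design,
\[
Q(z)=\prod_{k=1}^p\big(1+e^{{\rm i}\pi(2k-p-1)/(2p)}z\big).
\]
It has real coefficients, and
\[
Q(z)Q(-z)=1+(-1)^pz^{2p},\qquad\beta\triangleq[Q]_1=1/\sin(\pi/(2p))\ge1 .
\]
For a small constant $c_1$, set
\[
g=c_1^2\eta_\alpha,\qquad\rho=c_1\min\{g,(g\delta)^{1/(2p)}\},\qquad\chi=1+g/2 .
\]
On the circle, define $U=|Q(\rho z)|^2$, $V=|Q(-\rho z)|^2$ and
\[
P_0=\frac{\chi U-1}g=\frac12+\frac{\chi(U-1)}g,\qquad P_1=\frac{1-V/\chi}g=\frac1{2\chi}-\frac{V-1}{\chi g}.
\]
We have $|U-1|+|V-1|\le C\rho\le Cc_1g$. For $c_1$ small, $P_0$ and $P_1$ are therefore even trigonometric polynomials of degree at most $p$ with values in $[1/4,3/4]$. By the Fej\'er--Riesz theorem, $P_j=|A^{(j)}|^2/\sigma_j^2$, where $A^{(j)}$ is real, has constant term $1$, and has no zero in the closed unit disc. Taking logarithms gives $\log\sigma_j^2=-[\log P_j]_0>0$ and $a_1^{(j)}=-[\log P_j]_1$.

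Let $f_0=1/P_0+\kappa$ and $f_1=1/P_1+\kappa-g$. The identity $(1+gP_0)(1-gP_1)=UV$ yields
\begin{equation}\label{pair}
f_0-f_1=\frac{1-UV}{gP_0P_1},\qquad\frac{P_0}{P_1}=\chi U-\frac{1-UV}{gP_1}.
\end{equation}
Here $UV=|1+(-1)^p\rho^{2p}z^{2p}|^2$, so
\[
|1-UV|/g\le3\rho^{2p}/g\le3c_1\min\{\rho,\delta\}.
\]
Since $f_j\ge c(1+\kappa)$, the first identity in \eqref{pair} gives \eqref{suff} for $c_1$ small. Since $[\log U]_1=\beta\rho$, the second gives
\[
|a_1^{(0)}-a_1^{(1)}|=|[\log(P_0/P_1)]_1|\ge\beta\rho-Cc_1\rho\ge\rho/2 .
\]

It remains to check that $|a_1^{(j)}|\ge\alpha$. Expanding the logarithms gives
\[
[\log P_0]_1=2\chi\beta\rho/g+O(\rho^2/g^2),\qquad[\log P_1]_1=2\beta\rho/g+O(\rho^2/g^2),
\]
so $|a_1^{(j)}|\ge\rho/g$. The definition of $\eta_\alpha$ implies $(g\delta)^{1/(2p)}/g\ge\alpha/c_1$. Therefore $\rho/g\ge\min\{c_1,\alpha\}=\alpha$ whenever $\alpha\le c_1$.

Thus $\rho/4\ge c\min\{\eta_\alpha,(\eta_\alpha\delta)^{1/(2p)}\}$ is unattainable. The larger of this level and the one from Step~2 is at least $c\varrho_\alpha$, which completes the proof.

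\end{document}
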